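# The degree of approximation of the balls $B_p^m$ by sets of large Vapnik–Chervonenkis dimension or pseudo-dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Maiorov and Ratsaby (1998) found the order of the error with which the unit ball $B_p^m$ can be approximated in $l_q^m$ by a set of VC-dimension, or of pseudo-dimension, at most $n$, provided that $m\ge72n$. We determine both errors for all remaining $n<m$ and all $1\le p,q\le\infty$ up to a factor $C(\ln m)^{2/q}$, and up to a constant in several ranges. The VC-width has a sharp threshold at $n=m/2$, where its order falls from $m^{1/q-1/p}$ to $m^{-1/p}$. For the cube it equals $1$ once $2n-m\ge4\sqrt{m\ln m}$, and it has exact order $(d^2/(m\ln(em/d)))^{1/q}$ when $d=m-2n\ge m^{1/2+\gamma}$. The pseudo-dimension width has no such threshold. Up to logarithms its order is $m^{-1/p}(1+k^{1+1/q}/m)$, where $k=m-n$.

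## 1. Introduction

Write $[m]=\{1,\dots,m\}$ and $E=\{-1,+1\}^m$. The norm of $l_q^m$ is $\|\cdot\|_q$, and $B_p^m$ is the unit ball of $l_p^m$. Put $\mathrm{sgn}(u)=1$ for $u>0$ and $\mathrm{sgn}(u)=-1$ otherwise, and apply this function to vectors coordinatewise. The restriction of $x$ to $I\subset[m]$ is $x_{|I}$. The letters $c,C$ denote positive absolute constants which may change from line to line.

**Definition 1** (*VC-dimension*). A set $H\subset\mathbb R^m$ *shatters* $I$ if $\{\mathrm{sgn}(h_{|I}):h\in H\}=\{-1,+1\}^I$. The largest size of a shattered set is $VC(H)$.

**Definition 2** (*Pseudo-dimension*). The pseudo-dimension of $H$ is $\max_{y\in\mathbb R^m}VC(H+y)$.

Both dimensions of a linear subspace equal its linear dimension. For $q\le p$, the best $n$-dimensional subspace approximates $B_p^m$ in $l_q^m$ with error exactly $(m-n)^{1/q-1/p}$, for every $n<m$ (the Pietsch–Stesin theorem, see [9]). Maiorov and Ratsaby [6] showed that arbitrary sets of VC-dimension $n$ gain at most a factor $16$ over this when $m\ge72n$. In this paper we remove the restriction on $n$. For large $n$ the linear formula no longer gives the right order, and the two dimensions lead to different answers.

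## 2. The $\rho_n$ width

**Definition 3** ([6]). For $F\subset\mathbb R^m$ let
$$\rho_n^{VC}(F,l_q^m)=\inf_H\ \sup_{x\in F}\ \inf_{h\in H}\|x-h\|_q,$$
where $VC(H)\le n$. The width $\rho_n^P(F,l_q^m)$ is defined in the same way with the pseudo-dimension.

The main theorem of [6] and its corollary state that, for $m\ge72n$, both widths of $B_p^m$ have order $(m-n)^{1/q-1/p}$ if $q\le p$, and $n^{1/q-1/p}$ if $p<q$. Later work estimated such widths for classes of smooth functions [7] and of convex functions [5]. Malykhin [8] compared them with a width defined by inscribed cubes.

The number $\rho_n^{VC}(B_\infty^m,l_1^m)$ is the least covering radius of a binary code of VC-dimension at most $n$ (see (1) below). Hu, Weinberger and Shayevitz [4] studied the companion problem for the minimum distance. Sauer's lemma [11] forces a covering radius of order $m$ as long as $n/m$ stays away from $1/2$ from below. This counting argument is standard, and the same proportion $1/2$ appears in Elton's theorem [2]. We know of no earlier construction showing that the covering radius does collapse at $1/2$, nor of an earlier determination of either width when $m-n=o(m)$ tends to infinity.

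Three of our tools come from other subjects. Lemma 2 adapts the codes for localized errors of Bassalygo, Gelfand and Pinsker [1]. Lemma 3 modifies Talagrand's random monotone set [12]. The lower bound for $\rho_n^P$ combines the Haussler–Long inequality [3] with a discrete form of the random binning of Rahimi and Recht [10].

## 3. Statement of results

Throughout, $1\le p,q\le\infty$ and
$$m/72\le n<m,\qquad k=m-n,\qquad d=m-2n,\qquad d_+=\max(d,0).$$
Together with the range of [6], this covers all $1\le n<m$. We fix an arbitrary $0<\gamma<1/2$.

**Theorem 1.** *We have*
$$c\left(1+\frac{d_+^2}{m\ln(em/d_+)}\right)^{1/q}\le m^{1/p}\rho_n^{VC}(B_p^m,l_q^m)\le C\left(\ln^2m+\frac{d_+^2}{m}\right)^{1/q},$$
*where the fraction on the left is $0$ if $d_+=0$.*

Outside a narrow window around $n=m/2$, the next theorem closes the logarithmic gap for the cube.

**Theorem 2.** (a) *If $2n-m\ge4\sqrt{m\ln m}$, then*
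$$(n+1)^{-1/p}\le\rho_n^{VC}(B_p^m,l_q^m)\le(6m/d^2)^{1/p}.$$
*In particular, $\rho_n^{VC}(B_\infty^m,l_q^m)=1$.*

(b) *If $d\ge m^{1/2+\gamma}$, then, with constants depending only on $\gamma$,*
$$\rho_n^{VC}(B_\infty^m,l_q^m)\asymp\left(\frac{d^2}{m\ln(em/d)}\right)^{1/q}.$$

**Theorem 3.** *We have*
$$c\left(1+\frac{k^{1+1/q}}m\right)\le m^{1/p}\rho_n^P(B_p^m,l_q^m)\le C\left((\ln m)^{2/q}+\frac{k^{1+1/q}}m\Big(\ln\frac{em}k\Big)^{1/q}\right).$$
*If $1<q<\infty$ and $k\le m^{q/(q+1)-\gamma}$, then $\rho_n^P(B_p^m,l_q^m)\asymp m^{-1/p}$, with constants depending only on $q$ and $\gamma$.*

**Corollary 1.** *For $\varepsilon>0$, with constants depending only on $\varepsilon$,*
$$\rho_n^{VC}(B_p^m,l_q^m)\asymp\begin{cases}m^{1/q-1/p},&n\le(\frac12-\varepsilon)m,\\ m^{-1/p},&n\ge(\frac12+\varepsilon)m,\end{cases}$$
*whereas $\rho_n^P(B_p^m,l_q^m)\asymp m^{1/q-1/p}$ for $n\le(1-\varepsilon)m$.*

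For example, if $n=\lceil0.51m\rceil$ and $m$ is large, the VC-width of the cube in $l_1^m$ is $1$, while its pseudo-dimension width has order $m$. In the ranges where no exact order is stated, a factor of at most $C(\ln m)^{2/q}$ remains undetermined.

## 4. Proofs of the results

We begin with some elementary facts. If $A\subset E$, then $H=\mathrm{sgn}^{-1}(A)$ has the same VC-dimension as $A$, and
$$\inf_{h\in H}\|x-h\|_q=\min\{\|x_{|F}\|_q:\ \text{reversing }\mathrm{sgn}(x)\text{ on }F\text{ gives a point of }A\}.\tag{1}$$
Since $H\subset\mathrm{sgn}^{-1}(\mathrm{sgn}H)$ for every $H$, only sets of this form matter for $\rho_n^{VC}$. Next,
$$(n+1)^{-1/p}\le\rho_n^{VC}(B_p^m,l_q^m)\le\rho_n^P(B_p^m,l_q^m)\le k^{1/q}n^{-1/p}\le72k^{1/q}m^{-1/p}.\tag{2}$$
For the first inequality, multiply a missing sign pattern on $n+1$ coordinates by $(n+1)^{-1/p}$ and extend it by zeros. For the third, keep the $n$ largest coordinates; the set of vectors with at most $n$ nonzero coordinates has pseudo-dimension $n$ [6, Section 4.3]. By (2), we may assume that $q<\infty$.

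Let $\chi_I\in E$ equal $+1$ exactly on $I$, and put
$$\Delta_J(I)=2|I\cap J|-|J|,\qquad\Delta(I)=2|I|-m,\qquad Q(I,z)=\{x\in E:x_{|I}=z_{|I}\}.$$
A set $A\subset E$ fails to shatter $I$ if and only if it misses some subcube $Q(I,z)$. If $z,z'\in E$ and $zz'$ is their coordinatewise product, then
$$\langle x,z-z'\rangle\ge\Delta(I)-\langle\chi_I,zz'\rangle\qquad\text{for }x\in Q(I,z),\tag{3}$$
because the left side is least when $x=-z$ off $I$. Distances and balls in $E$ refer to the Hamming metric.

For a sum $S_b$ of $b$ independent random signs we use the standard bounds
$$\Pr(S_b\ge u)\le e^{-u^2/(2b)},\qquad\Pr(S_b=u)\ge\frac{e^{-u^2/b}}{b+1},\tag{4}$$
the first for $u\ge0$ and the second for attainable $u$. Also, if independent events have total probability $\mu$, then at least $j$ of them occur with probability at most $\mu^j/j!$.

### 4.1. Proof of Theorem 1

The main lemma gives each vertex a short *address*. Any $m$ addresses can be excluded by fixing suitable signs on any prescribed set of slightly fewer than half of the coordinates.

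**Lemma 1.** *Let $t$ be an integer with $50\ln m\le t\le2^{-29}m/\ln m$. Split $[m]$ into $t$ blocks whose sizes differ by at most one. Call a set thin if it has at most $\omega=2^{10}\ln m$ elements in each block.*

*There are a map $\psi$ on $E$ with at most $m^{7t}$ values, called addresses, and a set $\mathcal P\subset E$ with $|\mathcal P|\le m^{7t}$, with the following property. If $\Delta(I)\ge-\frac18\sqrt{tm\ln m}$ and $O$ is a set of at most $m$ addresses, then there is $v\in\mathcal P$ such that $\psi(x)\notin O$ whenever $\{i\in I:x_i\ne v_i\}$ is thin.*

**Proof.** The hypothesis forces $m$ to be large. Put $b=m/t$ and $\tau=\sqrt{b\ln m}$. The block sizes lie in $[b/2,2b]$, and $\omega<\tau/16$.

For each block $J$ choose $z^1,\dots,z^{m^6}\in\{-1,+1\}^J$ so that, for every $y\in\{-1,+1\}^J$:

1. $\langle y,z^l\rangle\ge\tau$ for some $l$;
2. $\langle y,z^l\rangle\ge3\tau$ for at most a fraction $1/(2m)$ of the indices $l$.

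A random choice works. By (4), a given $l$ satisfies the first inequality with probability at least $m^{-5}$, and the second with probability at most $m^{-9/4}$. So for fixed $y$ the two properties fail with probabilities at most $e^{-m}$ and $(2em^{-5/4})^{m^5/2}$, and we may sum over $y$.

The address $\psi(x)$ records two things for each block $J$. One is the first index $l$ maximizing $\langle x_{|J},z^l\rangle$. The other is the *status* of the block: high if $\sum_Jx_i>\tau/2$, low if $\sum_Jx_i<-\tau/2$, and middle otherwise. Let $\mathcal P$ consist of the vectors which on each block are constant or equal to one of that block's $z^l$. Both cardinality bounds hold.

Fix $I$, so that $\sum_J\Delta_J(I)\ge-t\tau/8$. Call an address *reachable from $v$* if it is $\psi(x)$ for some $x$ with $\{i\in I:x_i\ne v_i\}$ thin. It suffices to find a random $v\in\mathcal P$ from which each address is reachable with probability less than $1/m$.

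*Case 1: some block $J$ has $\Delta_J(I)\ge4\tau$.* Let $v=z^l$ on $J$, with $l$ uniform, and let $v=1$ elsewhere. Suppose that an address with index $l'$ on $J$ is reached through $x$. By (3) on $J$,
$$0\ge\langle x_{|J},z^l-z^{l'}\rangle\ge4\tau-\langle(\chi_I)_{|J}z^{l'},z^l\rangle-4\omega.$$
By property 2, this has probability at most $1/(2m)$.

*Case 2: all blocks have $\Delta_J(I)<4\tau$.* Call $J$ good if $\Delta_J(I)\ge-\tau/4$. The number $g$ of good blocks satisfies $4g-(t-g)/4\ge-t/8$, so $g\ge t/34>\log_2m$. Let $v$ be constant on each block, with independent random signs. We claim that a reachable address determines the sign on each good block. This gives probability at most $2^{-g}<1/m$.

Suppose instead that $x$ and $x'$ have the same address and arise from the signs $+1$ and $-1$, respectively, on a good block $J$. Restrict all vectors to $J$. We have $x\ge\chi_I$ in all but $\omega$ coordinates, so $\sum_Jx_i\ge-\tau/4-2\omega$ and the status is not low. The same argument for $-x'$ shows that it is not high. Hence it is middle, and
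$$\|x-\chi_I\|_1\le\sum_Jx_i-\Delta_J(I)+4\omega<\tau.$$
Likewise $\|x'+\chi_I\|_1<\tau$, so $\|x+x'\|_1<2\tau$. But the common index $l$ satisfies $\langle x+x',z^l\rangle\ge2\tau$ by property 1, a contradiction. $\square$

**Proof of Theorem 1** (*Lower bound*). By (2), we may suppose that $d>0$. Let $A\subset E$ have $VC(A)\le n$ and covering radius $um$, where $0<u\le1$. Sauer's lemma and (4) give
$$|A|\le\sum_{j\le n}\binom mj\le2^me^{-d^2/(2m)}.$$
A ball of radius $um$ has at most $(e/u)^{um}$ points. With $\varepsilon=d/m$, it follows that $u\ln(e/u)\ge\varepsilon^2/2$. Since $u\ln(e/u)\le2\sqrt u$, we have $u\ge\varepsilon^4/16$ and hence $\ln(e/u)\le4\ln(e/\varepsilon)$. Thus
$$um\ge\frac{d^2}{8m\ln(em/d)}.$$
Apply (1) to the points of $m^{-1/p}E\subset B_p^m$, and combine with (2). $\square$

**Proof of Theorem 1** (*Upper bound*). Let $t=\lceil50\ln m+64d_+^2/(m\ln m)\rceil$. If $t>2^{-29}m/\ln m$, then $m\le C(\ln^2m+d_+^2/m)$ and (2) suffices. Otherwise Lemma 1 applies to every $I$ of size $n+1$, and $n+1\ge m/4$.

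Put $\delta=256t(\ln m)/m$. Attach to each address $m^{17t}$ random vectors $\phi\in\{0,-1,+1\}^m$, called *flags*. All their coordinates are independent, and each takes the values $-1$ and $+1$ with probability $\delta/2$ each. Say that $\phi$ *fits* $I$ if, for some $v\in\mathcal P$, we have $\phi_i\in\{0,v_i\}$ for all $i\in I$. With positive probability both of the following hold.

(i) For every $Z$ with $|Z|\le m/32$, every address has a flag whose support is thin and avoids $Z$.

(ii) For every $I$ of size $n+1$, fewer than $m$ flags fit $I$.

Indeed, a flag avoids $Z$ with probability at least $(1-\delta)^{m/32}\ge m^{-16t}$. Given this, its support has expected size at most $\omega/2$ in each block, so by Markov's inequality it is thin with probability at least $2^{-t}$. Hence (i) fails with probability at most $2^mm^{7t}\exp(-(m/2)^t)<1/2$.

The expected number of flags fitting $I$ is at most $m^{24t}m^{7t}e^{-\delta m/8}=m^{-t}$. Hence (ii) fails with probability at most $2^mm^{-tm}<1/2$.

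Let $A$ consist of all vectors obtained as follows: take $x\in E$ and a flag $\phi$ of $\psi(x)$ with thin support, and overwrite $x$ by $\phi$ on that support.

Given $I$ of size $n+1$, let $O$ be the set of addresses having a flag that fits $I$, and take $v$ from Lemma 1. Suppose that a point of $A\cap Q(I,v)$ arises from $x$ and $\phi$. Then $\phi$ fits $I$, so $\psi(x)\in O$. But $x$ differs from $v$ on a thin subset of $I$, contradicting the choice of $v$. Therefore $VC(A)\le n$.

For $x\in B_p^m$, the set $Z=\{i:|x_i|>(32/m)^{1/p}\}$ has at most $m/32$ elements. By (i), $\mathrm{sgn}(x)$ can be moved into $A$ by at most $\omega t$ sign changes outside $Z$. By (1), the error is at most $(32/m)^{1/p}(\omega t)^{1/q}$, as required. $\square$

### 4.2. Proof of Theorem 2

We need two lemmas.

**Lemma 2.** *Let $0<b\le m$, and let $G$ be a positive integer with $64mG\le e^{b^2/(2m)}$. There are $mG$ vectors $z^l\in E$, divided into $G$ groups of size $m$, such that for every $r\ge0$ the sets*
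$$W_l(r)=\{x\in E:\langle x,z^l-z^{l'}\rangle>2r\text{ for all }l'\ne l\}$$
*have mutual distances greater than $r$. Moreover, if $\Delta(I)\ge b+2r$, every group contains an $l$ with $Q(I,z^l)\subset W_l(r)$.*

**Proof.** One sign change alters $\langle x,z^l-z^{l'}\rangle$ by at most $4$, which gives the distance bound.

Choose the vectors independently and uniformly. Fix $I$ and a group, and join $l\ne l'$ if $\langle\chi_I,z^lz^{l'}\rangle\ge b$. By (3), it suffices that the group contain an isolated vertex.

Consider two orders of the indices. Both list the indices outside the group first. One then lists the group increasingly, and the other decreasingly. In either order, given the earlier vectors, a vertex is joined to an earlier one with probability at most $1/64$, by (4). If the group has no isolated vertex, then in one of the orders at least $m/2$ of its members are joined to earlier vertices. This has probability at most $2\cdot2^m64^{-m/2}=2\cdot4^{-m}$. Sum over the $2^m$ sets $I$ and the $G\le2^m/64$ groups. $\square$

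**Lemma 3.** *For every sufficiently large integer $w$ there is a set $D\subset\{-1,+1\}^{w^3}$ which shatters at most a fraction $w^{-1/3}$ of the subsets of $[w^3]$, and such that every vertex can be moved into $D$ by changing at most two coordinates from $-1$ to $+1$.*

**Proof.** Choose $\lfloor2^w/\sqrt w\rfloor$ independent uniform $w$-tuples from $[w^3]$, called *terms*. Put $x$ in $D$ if either $x=1$ throughout some term, or every term contains at least three distinct coordinates where $x=-1$. A vertex outside $D$ has a term with at most two negative coordinates, which proves the second assertion.

By Chebyshev's inequality, all but a fraction $1/(4w)$ of the sets $I\subset[w^3]$ have density within $1/w$ of $1/2$. Fix such an $I$. The probability that a given term has exactly one entry outside $I$ is of order $w2^{-w}$. So such a term exists except with probability $e^{-c\sqrt w}$.

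Condition on the position and the value $T$ of the first such term. Each other term is then uniform, or uniform conditioned on an event of probability at least $1/2$. It therefore avoids $I\setminus T$ with probability at most
$$2(1/2+1/w+1/w^2)^w\le C2^{-w}.$$
Thus, with probability $1-O(w^{-1/2})$, the term $T$ exists and every other term meets $I\setminus T$.

In that event choose $i\in T\cap I$. Prescribe $+1$ on $(T\cap I)\setminus\{i\}$ and $-1$ on the rest of $I$. In any extension of this pattern every term has a negative coordinate, and $T$ has at most two. So no extension lies in $D$, and $I$ is not shattered. The expected fraction of shattered sets is therefore $O(w^{-1/2})$. $\square$

**Proof of Theorem 2(a).** The lower bound is in (2). The hypothesis implies $m>16$. Put $t=\lceil d^2/(6m)\rceil$, and let $\mathcal T$ be the family of $t$-sets contained in a cyclic interval of $[m]$ of length $2t$. By averaging, every set of size $n+1>m/2$ contains a member of $\mathcal T$. Since $|\mathcal T|\le m4^t$ and $e^{d^2/(4m)}\ge m^4$,
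$$64m|\mathcal T|\le256m^2e^{d^2/(4m)}\le e^{d^2/(2m)}.$$

Apply Lemma 2 with $b=|d|$, $r=1$ and groups indexed by $\mathcal T$. For $l$ in the group of $T$, put $U_l=W_l(1)\cap Q(T,z^l)$. Let $A=E\setminus\bigcup_lU_l$.

If $|I|=n+1$, then $\Delta(I)=|d|+2$. Choosing $T\subset I$, we find $l$ in its group with $Q(I,z^l)\subset U_l$. Hence $VC(A)\le n$.

Let $x\in B_p^m$ with $\mathrm{sgn}(x)\in U_l$. Reversing any one sign in the corresponding $T$ leaves $U_l$, and cannot enter another $U_{l'}$ because of the distance bound. Some $i\in T$ has $|x_i|\le t^{-1/p}$, and (1) completes the proof. $\square$

**Proof of Theorem 2(b).** The lower bound is in Theorem 1. Put $\varepsilon=d/m\ge m^{-1/2}$ and $a=d^2/m\ge m^{2\gamma}$. By (2), we may assume that $\varepsilon$ is smaller than a constant depending on $\gamma$, and hence that $m$ is large. Set
$$w=\lfloor\varepsilon^{-\gamma/4}\rfloor,\qquad\eta=w^{-1/3},\qquad N=\lfloor m/(4w^3)\rfloor.$$
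Then $w^8\le\min(m^\gamma,1/\varepsilon)$ and $\eta N\ge m/w^4\ge d$.

Choose $N$ disjoint *cells* of size $w^3$ in $[m]$, each carrying a copy of the set $D$ of Lemma 3. Let $X$ be their union and $Y=[m]\setminus X$. A cell is *weak* for $I$ if its copy of $D$ shatters its intersection with $I$. Call a set $I$ of size $n+1$ *exceptional* if one of the following holds:

1. $\Delta_X(I)\ge d$ or $\Delta_Y(I)\ge d$;
2. $\Delta_X(I)\ge-2d$, and at least $4\eta N$ cells are weak for $I$.

Since $\Delta_X(I)+\Delta_Y(I)\ge-d$, a nonexceptional $I$ has $\Delta_Y(I)\ge-2d$ and fewer than $4\eta N$ weak cells.

*Step 1: exceptional sets.* We construct $V_1,\dots,V_m\subset E$ such that each $V_i$ contains a subcube $Q(I,z)$ for every exceptional $I$, and each ball of radius $a$ meets at most $2w^8+2$ of the $V_i$.

For type 1, apply Lemma 2 on $X$ with $b=d/2$, $G=m$ and $r=2a$. This is allowed because $64m^2\le e^{a/8}$, and we have $b+2r\le d$. Take the union of the sets $W_l(r)$ in the $i$th group, leaving the coordinates in $Y$ free. A ball of radius $a$ meets at most one of these $m$ sets. Do the same with $X$ and $Y$ interchanged.

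For type 2, let $V$ be the set of all $\chi_{I'}$ such that $I'$ contains a set $I$ of type 2. Either $I'$ has at least $2\eta N$ weak cells, or it is larger than $I$ in at least $2\eta N$ cells. In the latter case $\Delta_X(I')\ge4\eta N-2d\ge2\eta N$. For a uniformly random set, the cells are weak independently with probability at most $\eta$. Hoeffding's inequality therefore gives
$$2^{-m}|V|\le2e^{-2(\eta N)^2/m}\le e^{-m/w^8}.$$

Take $m$ independent uniform translates $zV$, $z\in E$. Each contains $Q(I,z)$ for every $I$ of type 2. The expected number of translates meeting a fixed ball of radius $a$ is at most
$$m(e/\varepsilon^2)^{\varepsilon^2m}e^{-m/w^8}\le e^{-m/(2w^8)}.$$
So at least $2w^8$ of them meet it with probability at most $e^{-m}$, and for some choice this happens for no ball. Let $V_i$ be the union of the three sets with index $i$.

*Step 2: the remaining sets.* Apply Lemma 1 on $Y$, with $m'=|Y|\ge3m/4$ in place of $m$ and $t=\lceil400a/\ln m'\rceil$. This $t$ is in the permitted range, $\frac18\sqrt{tm'\ln m'}\ge2d$, and there are at most $e^{Ca}$ addresses.

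Give each address an independent list of
$$s=\lceil C_\gamma a/\ln(1/\varepsilon)\rceil$$
independent uniform cells, where $C_\gamma$ is chosen so that $e^{Ca}(4\eta)^s\le1/8$. For a fixed collection of fewer than $4\eta N$ cells, the probability that it contains the entire lists of at least $m'$ addresses is at most $8^{-m'}$. Since $2^N8^{-m'}<1$, we can fix lists for which this never happens.

*Step 3: the approximating set.* Let $A$ consist of the $y\in E$ such that:

(i) $y_i=1$ whenever $y$ is within distance $1$ of $V_i$;

(ii) on every cell in the list of $\psi(y_{|Y})$, the restriction of $y$ lies in $D$.

If $I$ is exceptional, choose $i\in I$ and $Q(I,z)\subset V_i$, and replace $z_i$ by $-1$. Every point of the resulting subcube violates (i).

If $I$ is not exceptional, fewer than $m'$ addresses have lists made up of weak cells. Lemma 1 gives a pattern on $I\cap Y$ which excludes these addresses. On the intersection of $I$ with each cell that is not weak, prescribe a pattern missing from $D$. Every extension violates (ii). Thus $VC(A)\le n$.

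Finally, let $x\in E$. Set $x_i=1$ for all $i$ such that $V_i$ meets the ball of radius $a$ about the original $x$. Compute the address of the resulting vector on $Y$. In each listed cell, enter $D$ by at most two changes from $-1$ to $+1$. The address is unaffected, so (ii) holds. The total number of changes is at most $2w^8+2+2s\le a-1$, so (i) holds as well.

Since $w^8\le m^\gamma\le a/\ln m$, the covering radius of $A$ is $O_\gamma(a/\ln(e/\varepsilon))$. Now use (1). $\square$

### 4.3. Proof of Theorem 3

We use the following theorem of Haussler and Long [3]. If $F\subset\prod_{i=1}^m\{0,\dots,N_i\}$ has pseudo-dimension at most $n$, then
$$|F|\le\sum_{S\subset[m],\,|S|\le n}\ \prod_{i\in S}N_i.\tag{5}$$
Applying a nondecreasing function to each coordinate does not increase the pseudo-dimension. Indeed, thresholds separating the images of finitely many points can be replaced by thresholds separating the points themselves.

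**Proof of Theorem 3** (*Lower bound*). Let $K=\lceil33m/k\rceil$ and $\Gamma=\{0,\dots,K\}^m$. Let $F\subset\Gamma$ be nonempty with pseudo-dimension at most $n$, and write $f(x)=\min_{y\in F}\|x-y\|_1$.

Independently for each coordinate $i$, choose $\lambda_i\ge1$ with $\Pr(\lambda_i=j)=j2^{-j-1}$, and then a uniform residue class modulo $\lambda_i$. Cut the $i$th axis between $u$ and $u+1$ for each $0\le u<K$ in this class. If $N_i$ is the number of cuts, then $\mathbb E\lambda_i=3$ and $\mathbb E(\lambda_iN_i)=K$. Two points of an axis at distance $u$ stay together with probability
$$\sum_{j>u}(j-u)2^{-j-1}=2^{-u}.$$

The cuts divide $\Gamma$ into boxes of at most $\prod_i\lambda_i$ points. The box containing $x$ meets $F$ with probability at least $2^{-f(x)}$, and (5) bounds the number of boxes meeting $F$. Taking expectations,
$$\sum_{x\in\Gamma}2^{-f(x)}\le\sum_{j\ge k}\binom mj3^jK^{m-j}\le K^m\sum_{j\ge k}4^{-j}\le2^{-k}|\Gamma|.$$
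So $f(x)\ge k$ for some $x$. As the differences are integer vectors, the $l_q^m$-distance from $x$ to $F$ is at least $k^{1/q}$.

Now let $H\subset\mathbb R^m$ have pseudo-dimension at most $n$, and obtain $F$ by rounding each coordinate to the nearest point of $\{0,\dots,K\}$. Rounding at most doubles the distance to a point of $\Gamma$. Hence some point of $[0,K]^m$ is at distance at least $k^{1/q}/2$ from $H$. Translating and scaling this cube onto $m^{-1/p}B_\infty^m\subset B_p^m$ gives
$$m^{1/p}\rho_n^P(B_p^m,l_q^m)\ge\frac{k^{1/q}}K\ge\frac{k^{1+1/q}}{34m}.$$
Together with (2), this proves the lower bound. $\square$

For the upper bound, take an integer $s\ge2$ and put
$$L=\left\lceil\frac{\ln\binom mk}{\ln m}\right\rceil,\qquad M=\max\{s,\lceil k(2m)^{2/s}\rceil\}.$$
Then $1\le L\le k$ and $m^L\le4^m$. In the next two lemmas we assume that
$$Ls\le m/4,\qquad M\le m/4.\tag{6}$$

**Lemma 4.** *There are families $\mathcal G_1,\dots,\mathcal G_L$ of $s$-subsets of $[m]$ such that every $M$-set contains a member of each family, while for every $k$-set some family has no member contained in it.*

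**Proof.** Put each $s$-set into each family independently with probability $\min(1,2m/\binom Ms)$. The first property fails with probability at most $L2^me^{-2m}<1/2$. A given $k$-set contains a member of a given family with probability at most $2m(k/M)^s\le1/(2m)$. So the second property fails with probability at most $\binom mk(2m)^{-L}\le1/2$. $\square$

**Lemma 5.** *There are an absolute constant $C_0$ and vectors $a^1,\dots,a^L\in[-1,1]^m$ with the following property. Let $W\subset[m]$, $|W|\ge m/4$, and $x\in[-1,1]^W$. Let $\emptyset\ne\Lambda\subset[L]$ and $r_l\in[0,2]$ satisfy $R=\sum_{l\in\Lambda}r_l\ge C_0\ln(2|\Lambda|)$. Then at least $mR/64$ pairs $(i,l)\in W\times\Lambda$ satisfy $|x_i-a_i^l|<r_l$.*

**Proof.** Choose all $a_i^l$ independently and uniformly. Put $j=|\Lambda|$, and round $\max(r_l-1/j,0)$ down to a multiple $r_l'$ of $1/j$. For large $C_0$ we have $R'=\sum_\Lambda r_l'\ge R-2\ge R/2$. There are at most $(2L+1)^L\le m^L\le4^m$ possibilities for $(\Lambda,r')$.

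Fix one of them, a coordinate $i$, and a multiple $u\in[-1,1]$ of $1/j$. The number of $l\in\Lambda$ with $|u-a_i^l|<r_l'$ is a sum of independent indicators with mean at least $R'/2$. By Chernoff's bound, it is less than $R'/4$ with probability at most $e^{-R'/16}$. Call $i$ bad if this happens for some $u$.

For large $C_0$, the coordinates are bad independently with probability at most $(2j+1)e^{-R'/16}\le2^{-32}$. At least $m/8$ are bad with probability at most $2^m2^{-4m}$. We can therefore choose the vectors so that fewer than $m/8$ coordinates are bad for every $(\Lambda,r')$.

At least $m/8$ coordinates $i\in W$ are then not bad. For each of them, taking $u$ within $1/j$ of $x_i$ gives at least $R'/4\ge R/8$ of the required pairs. $\square$

**Proof of Theorem 3** (*Upper bound*). Assume (6), and define
$$H=\{h\in\mathbb R^m:\text{ for every }l\le L\text{ there is }S\in\mathcal G_l\text{ with }h_{|S}=a^l_{|S}\}.$$
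If $|I|=n+1$, then by Lemma 4 there is an $l$ such that every member of $\mathcal G_l$ meets $I$. Each $h\in H$ then agrees with $a^l$ somewhere on $I$. For every $y$, the pattern $-\mathrm{sgn}(a^l+y)_{|I}$ is therefore missing from $H+y$. So $H$ has pseudo-dimension at most $n$.

Let $\|x\|_p\le(m/2)^{1/p}$. The set $W_0=\{i:|x_i|\le1\}$ has at least $m/2$ elements. For $l=1,\dots,L$ in turn, select the $M$ coordinates of $W_{l-1}$ with the smallest values of $|x_i-a_i^l|$, and let $r_l\le2$ be the largest selected value. Choose $S_l\in\mathcal G_l$ among the selected coordinates, and put $W_l=W_{l-1}\setminus S_l$. By (6) this is always possible, and $|W_L|\ge m/4$.

Replacing $x$ by $a^l$ on each $S_l$ gives $h\in H$ with $\|x-h\|_q^q\le s\sum_lr_l^q$.

For each $l$, fewer than $M$ coordinates of $W_L$ satisfy $|x_i-a_i^l|<r_l$. Consequently, for every nonempty $\Lambda\subset\{l:r_l>64M/m\}$, Lemma 5 forces
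$$\sum_{l\in\Lambda}r_l<C_0\ln(2|\Lambda|)\le2C_0\sum_{j\le|\Lambda|}\frac1j.$$
Thus the numbers $r_l$ exceeding $64M/m$ are weakly majorized by the sequence $(2C_0/j)$. The sum of their $q$th powers is therefore at most $(2C_0)^q\sum_{j\le L}j^{-q}$. After scaling, we obtain
$$m^{1/p}\rho_n^P(B_p^m,l_q^m)\le Cs^{1/q}\left(\frac{L^{1/q}M}m+\Big(\sum_{j\le L}j^{-q}\Big)^{1/q}\right).\tag{7}$$

For the general bound take $s=\lceil2\ln(2m)\rceil$. Then $M\le\max(s,3k)$ and $Ls\le Ck\ln(em/k)$. So (6) holds unless $m\le C$ or $k\ge cm$, and in those cases (2) suffices. The first term of (7) is at most $C(k/m)(k\ln(em/k))^{1/q}$ if $s\le3k$, and at most $Cs^3/m\le C$ otherwise. The second term is at most $C(\ln m)^{2/q}$.

For the last assertion take $s=\lceil4/\gamma\rceil$. Then $M\le s+3km^{\gamma/2}$, and (6) holds when $m$ is large in terms of $\gamma$. Since $L\le k\le m^{q/(q+1)-\gamma}$, we have $L^{1/q}M/m\le s+3$. The sum in (7) is bounded because $q>1$. Bounded $m$ and the matching lower bound are covered by (2). $\square$

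### 4.4. Proof of Corollary 1

The two estimates of order $m^{1/q-1/p}$ follow from the lower bounds of Theorems 1 and 3 and the upper bound in (2). If $n\ge(\frac12+\varepsilon)m$, then $d^2/m\ge4\varepsilon^2m$. Theorem 2(a) gives the order $m^{-1/p}$ when $m$ is large in terms of $\varepsilon$, and (2) gives it otherwise. $\square$

## References

[1] L.A. Bassalygo, S.I. Gelfand, M.S. Pinsker, Coding for channels with localized errors, in: Proc. 4th Joint Swedish–Soviet Workshop on Information Theory, Gotland, 1989, pp. 95–99.

[2] J. Elton, Sign-embeddings of $l_1^n$, Trans. Amer. Math. Soc. 279 (1983) 113–124.

[3] D. Haussler, P.M. Long, A generalization of Sauer's lemma, J. Combin. Theory Ser. A 71 (1995) 219–240.

[4] S. Hu, N. Weinberger, O. Shayevitz, On the VC-dimension of binary codes, SIAM J. Discrete Math. 32 (2018); arXiv:1703.01586.

[5] V.N. Konovalov, V.E. Maiorov, Widths of some classes of convex functions and bodies, Izv. Math. 74 (2010).

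[6] V. Maiorov, J. Ratsaby, The degree of approximation of sets in euclidean space using sets with bounded Vapnik–Chervonenkis dimension, Discrete Appl. Math. 86 (1998) 81–93.

[7] V. Maiorov, J. Ratsaby, On the degree of approximation by manifolds of finite pseudo-dimension, Constr. Approx. 15 (1999) 291–300.

[8] Yu.V. Malykhin, Widths related to pseudo-dimension, Izv. Math. 73 (2009) 319–332.

[9] A. Pinkus, $n$-Widths in Approximation Theory, Springer, 1985.

[10] A. Rahimi, B. Recht, Random features for large-scale kernel machines, in: Advances in Neural Information Processing Systems 20, 2007.

[11] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.

[12] M. Talagrand, How much are increasing sets positively correlated?, Combinatorica 16 (1996) 243–258.
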